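# A Short Proof of the Minimax Theorem for Rank-1 Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

A positive rank-one matrix is to be recovered from perturbed values of some of its entries. Hendrickx, Olshevsky and Saligrama proved that weighted least squares on the logarithms is minimax optimal for small perturbations. This note gives a short, self-contained proof of their upper and lower bounds, and strengthens both. The upper bound comes from the fact that an orthogonal projection does not increase length, so the least-squares problem is never solved. The lower bound comes from a monotonicity property, which replaces asymptotic expansions and analytic perturbation theory. A separate short argument proves their guarantee for a Markov chain method and removes its logarithmic factor.

## 1 Introduction

Let $A\in\mathbb R^{m\times n}$ be an unknown rank-one matrix. For each position $(i,j)$ in a set $\Omega$, the value $A^R_{ij}=A_{ij}+\Delta_{ij}$ is revealed. Both $\Omega$ and $\Delta$ are arbitrary, and $\Delta$ is set to zero outside $\Omega$. The question is how small the error $\|\hat A-A\|_F$ of an estimate can be made in terms of $\|\Delta\|_F$, where $\|\cdot\|_F$ is the Frobenius norm.

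Let $G$ be the bipartite graph whose nodes are the rows $I_x$ and the columns $I_y$, and whose edge set is $\Omega$. *As in the main theorem of [1], the graph $G$ is connected, and the entries of $A$ and the revealed values are positive.*

The answer involves two Laplacians. With $b_{ij}=e_i-e_j\in\mathbb R^{m+n}$, they are

$$
L_{W^R}=\sum_{(i,j)\in\Omega}(A^R_{ij})^2\,b_{ij}b_{ij}^T,\qquad
K_W=\sum_{i\in I_x,\,j\in I_y}A_{ij}^2\,b_{ij}b_{ij}^T .
$$

The weights of $K_W$ are squared, following the formal definition in the supplement of [1]. The resistance between nodes $k$ and $l$ is $b_{kl}^TL_{W^R}^\dagger b_{kl}$, and $R_{W^R,\max}$ is its largest value. Put

$$
\sigma(A)=\sqrt{\lambda_{\max}(K_WL_{W^R}^\dagger)},\qquad r=\sqrt{R_{W^R,\max}} .
$$

The revealed values are regarded as fixed, so changing the argument of $\sigma$ changes only $K_W$.

The main theorem of [1] has two halves, numbered there as Theorems 1 and 2. Together they say that the best worst-case error is $\sigma(A)\|\Delta\|_F$ to first order, and that weighted log-least squares achieves it.

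## 2 Related Work

The closest work is [1], which contains the only earlier proof of this theorem that I know of. Its upper bound starts from a pseudoinverse formula for the error in each entry. It turns that formula into a quadratic form, and computes the top eigenvalue first of each form and then of a weighted sum of them (Lemmas A.1–A.2, Propositions A.1–A.2). Its lower bound builds two matrices from an eigenvector of a nonsymmetric matrix and expands three distances asymptotically. It then moves the resulting eigenvalue to the true matrix using analytic perturbation theory (Lemma C.2, which rests on [7]).

I keep two ideas from [1]. One is to control the return from logarithms by the resistance. The other is to test an estimate against two opposite perturbations in an extremal direction.

Király and Theran [2] had earlier used logarithms to construct minimum-variance estimates of rank-one entries. For additive matrices with random noise, Chen, Xi and Yu [3] identify least squares with an electrical-flow estimator and prove entrywise minimax bounds. Pairing a projection with a symmetric two-point lower bound is classical in linear optimal recovery [4, 5]. Least squares on the tangent space appears as an oracle in [6].

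For the Markov chain method, [1] invokes perturbation and mixing estimates from [8]. The proof here works in the inner product weighted by the stationary distribution, as do [9, 10], and bounds an angle in the manner of Davis and Kahan [11]. No result of these papers is assumed below.

### 2.1 Contributions

*The main contribution is a simpler proof of the minimax theorem.* It treats $\sigma$ as a ratio of two norms throughout. This makes the following replacements possible.

| Step in [1] | Replacement |
|---|---|
| Error formula, quadratic forms and their eigenvalues | A projection does not increase length |
| Asymptotic expansions | $(e^h-1)/h$ is increasing, and $\sinh h\ge h$ for $h\ge0$ |
| Analytic perturbation of eigenvalues | $\sigma(A)$ is nondecreasing in each entry of $A$ |

*The simpler proof also gives more.* The upper bound has a smaller constant, and the lower bound holds at every noise level.

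Independently of this, Section 5 sharpens Theorem 4 of [1]. Theorem 3 of [1] consists of two explicit examples and is not revisited.

## 3 The first algorithm: log-least squares as a projection

Logarithms and exponentials of matrices are taken entrywise, and $\circ$ is the entrywise product. The logarithms of the positive rank-one matrices form the linear space

$$
\mathcal V=\{H\in\mathbb R^{m\times n}: H_{ij}=u_i-u_j\text{ for some }u\in\mathbb R^{I_x\cup I_y}\}.
$$

For arrays defined at least on $\Omega$, let

$$
\|H\|_w^2=\sum_{(i,j)\in\Omega}(A^R_{ij}H_{ij})^2 .
$$

Since $G$ is connected, an element of $\mathcal V$ is determined by its entries in $\Omega$. Thus $\mathcal V$ can be viewed as a subspace of the Euclidean space $(\mathbb R^\Omega,\|\cdot\|_w)$.

The method of [1] takes a least-squares solution of the equations $A^R_{ij}(u_i-u_j)=A^R_{ij}\log A^R_{ij}$ for $(i,j)\in\Omega$, and returns $\hat A_{ij}=e^{u_i-u_j}$. This is the following rule.

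**Algorithm 1 (weighted log-least squares [1]).** Return the matrix $\hat A$ such that $\log\hat A$ is the point of $\mathcal V$ nearest to $\log A^R$ in $\|\cdot\|_w$.

### 3.1 Accuracy Results

**Theorem 1.** *Let $c>1$ satisfy $\Delta_{ij}\le(c-1)A_{ij}$ on $\Omega$, and put $\gamma=\frac{c\log c}{c-1}\le c$. The output of Algorithm 1 obeys*

$$
\|\hat A-A\|_F\le\sigma(A)\,\frac{e^{\gamma r\|\Delta\|_F}-1}{r}. \tag{1}
$$

*In particular,*

$$
\|\hat A-A\|_F^2\le c^2\,\lambda_{\max}(K_WL_{W^R}^\dagger)\,\|\Delta\|_F^2\;e^{2c\sqrt{R_{W^R,\max}}\,\|\Delta\|_F}. \tag{2}
$$

Inequality (2) is Theorem 1 of [1]. The constant $\gamma$ in (1) cannot be lowered for any $c$. Indeed, the $1\times1$ example $A=1$, $A^R=c$ has $\sigma(A)=r=1/c$, and both sides equal $c-1$.

## 4 Lower bounds

Once the revealed values are fixed, an algorithm that sees only those values outputs one fixed matrix. It is therefore enough to consider an arbitrary matrix $\hat A$.

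**Theorem 2.** *Suppose the revealed values are entries of a positive rank-one matrix $A^R$. For every $\varepsilon>0$ and every $\hat A\in\mathbb R^{m\times n}$, there is a positive rank-one matrix $A$ with $0<\|\Delta\|_F\le\varepsilon$ and*

$$
\|\hat A-A\|_F\ge\frac{\sigma(A)\,\varepsilon}{(1+r\varepsilon)^2}. \tag{3}
$$

*If $\varepsilon\le1/r$, the same matrix satisfies*

$$
\|\hat A-A\|_F^2\ge\lambda_{\max}(K_WL_{W^R}^\dagger)\,\|\Delta\|_F^2-16\,r\,\sigma(A^R)^2\,\|\Delta\|_F^3. \tag{4}
$$

Inequality (4) is Theorem 2 of [1], with an explicit cubic term in place of $o(\|\Delta\|_F^2)$. Since $\hat A$ may depend on $\varepsilon$, it also covers algorithms that know the noise level.

To compare the two theorems, let $\varepsilon<a:=\min_\Omega A^R_{ij}$. Every $A$ with $\|\Delta\|_F\le\varepsilon$ satisfies the hypothesis of Theorem 1 with $c=(1-\varepsilon/a)^{-1}$, which tends to $1$ as $\varepsilon\to0$. With the supremum taken over positive rank-one matrices, it follows that

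$$
\lim_{\varepsilon\to0}\ \inf_{\hat A}\ \sup_{A:\ \|\Delta\|_F\le\varepsilon}\ \frac{\|\hat A-A\|_F}{\sigma(A)\,\varepsilon}=1,
$$

and that Algorithm 1 attains this limit. *This is the minimax optimality established in [1].*

## 5 The second algorithm: stationary distributions

Suppose now that all entries of $A$ are known to lie in $[\mu/\rho,\mu\rho]$, where $\mu>0$ and $\rho\ge1$. The revealed values may be any real numbers in this section. Write $N=m+n$.

### 5.1 Algorithm Description

Let $M$ be the generator of the continuous-time Markov chain on $G$ with rates

$$
M_{ij}=\frac{\mu}{\mu+A_{ij}},\qquad M_{ji}=\frac{A_{ij}}{\mu+A_{ij}},\qquad(i,j)\in\Omega .
$$

Its other off-diagonal entries vanish, and its rows sum to zero.

**Algorithm 2 (projected eigenvector method [1]).**

1. Clip the revealed values to $[\mu/\rho,\mu\rho]$, and use them in place of $A$ to form a generator $M^R$.
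2. Compute the stationary distribution $p$ of $M^R$.
3. Clip each entry of $p$ to $[\rho^{-2}/N,\rho^2/N]$, obtaining $\hat\pi$.
4. Return $\hat A_{ij}=\mu\,\hat\pi_i/\hat\pi_j$.

The pseudocode in [1] prints $\mu^2$ in the last step. The factor that gives exact recovery when $\Delta=0$ is $\mu$.

### 5.2 Accuracy Results

**Theorem 3.** *Let $\lambda$ be the smallest nonzero eigenvalue of $-M$. Let $\eta=\max(\|\Delta\|_\infty,\|\Delta\|_1)$ be the largest absolute row or column sum of $\Delta$. The output of Algorithm 2 obeys*

$$
\sum_{i,j}|\hat A_{ij}-A_{ij}|\le\frac{2N(N-1)\rho^4\,\eta}{\lambda}.
$$

Theorem 4 of [1] has $3N^2\log(\rho\sqrt N)$ in place of $2N(N-1)$. It follows from Theorem 3 because $2(N-1)\le\frac32N\log N$. This is checked directly for $N=2,3$, and $\frac32\log N>2$ for $N\ge4$. The Frobenius form in [1] then follows from $\eta\le\sqrt N\|\Delta\|_F$.

## 6 Conclusions

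In logarithmic coordinates the positive rank-one matrices form a subspace, and Algorithm 1 is the orthogonal projection onto it. The constant $\sigma$ compares two norms on that subspace. The upper bound applies this comparison to the projected disturbance, and the lower bound moves both ways along a direction where the comparison is tight.

## Supplementary Material

Both halves of the main theorem use the same two facts. The first is the Rayleigh quotient form of the definitions of $\sigma$ and $r$, verified in Appendix D:

$$
\sigma(A)=\max_{0\ne H\in\mathcal V}\frac{\|A\circ H\|_F}{\|H\|_w},\qquad
|H_{ij}|\le r\|H\|_w\ \text{ for all }H\in\mathcal V\text{ and all }i,j. \tag{5}
$$

The second is the identity

$$
e^h-1=h\,\varphi(h),\qquad\varphi(h)=\int_0^1e^{sh}\,ds. \tag{6}
$$

The function $\varphi$ is positive and increasing, and $\varphi(h)\le e^h$ for $h\ge0$.

## A Proof of Theorem 1

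Put $t=\gamma\|\Delta\|_F$ and $E=\log\hat A-\log A$. On $\Omega$, put $D=\log A^R-\log A$.

By (6), $\Delta_{ij}=A^R_{ij}(1-e^{-D_{ij}})=A^R_{ij}D_{ij}\,\varphi(-D_{ij})$. The hypothesis says that $D_{ij}\le\log c$, so $\varphi(-D_{ij})\ge\varphi(-\log c)=1/\gamma$. Hence $\|D\|_w\le t$.

Since $\log A\in\mathcal V$, the matrix $E$ is the orthogonal projection of $D$ onto $\mathcal V$. Therefore $\|E\|_w\le t$.

By (5), $E_{ij}\le rt$ for all $i,j$, and $\|A\circ E\|_F\le\sigma(A)t$. Since $\hat A_{ij}-A_{ij}=A_{ij}E_{ij}\,\varphi(E_{ij})$,

$$
\|\hat A-A\|_F\le\sigma(A)\,t\,\varphi(rt).
$$

This is (1). Using $\varphi(rt)\le e^{rt}$ and $\gamma\le c$, and then squaring, gives (2). ∎

## B Proof of Theorem 2

Define $t>0$ by $e^{rt}=1+r\varepsilon$, so that $t\varphi(rt)=\varepsilon$. Choose $H\in\mathcal V$ attaining the maximum in (5) for $\sigma(A^R)$, scaled so that $\|H\|_w=t$. Then $|H_{ij}|\le rt$ for all $i,j$. Consider the positive rank-one matrices

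$$
A^\pm=A^R\circ e^{\pm H}.
$$

By (6), each has a disturbance satisfying $0<\|\Delta\|_F\le\|H\|_w\,\varphi(rt)=\varepsilon$.

Since $|e^h-e^{-h}|\ge2|h|$,

$$
\|A^+-A^-\|_F\ge2\|A^R\circ H\|_F=2\sigma(A^R)\,t .
$$

One of the two matrices, call it $A$, is therefore at distance at least $\sigma(A^R)t$ from $\hat A$.

Entrywise, $0<A\le e^{rt}A^R$, so (5) gives $\sigma(A)\le e^{rt}\sigma(A^R)$. Also $t=\varepsilon/\varphi(rt)\ge e^{-rt}\varepsilon$. Hence $\|\hat A-A\|_F\ge e^{-2rt}\sigma(A)\varepsilon$, which is (3).

If $\varepsilon\le1/r$, then $x/(1+rx)^2$ is increasing on $[0,\varepsilon]$, so $\varepsilon$ may be replaced by $\|\Delta\|_F$ in (3). Squaring, and using $(1+y)^{-4}\ge1-4y$ for $y\ge0$ and $\sigma(A)\le2\sigma(A^R)$, gives (4). ∎

## C Proof of Theorem 3

Dividing $A$, the revealed values and $\hat A$ by $\mu$ leaves $M$ and $M^R$ unchanged, so assume $\mu=1$. Since $A$ is positive and of rank one, there is a positive probability vector $\pi$ on $I_x\cup I_y$ with $A_{ij}=\pi_i/\pi_j$.

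On each edge, $\pi_iM_{ij}=\pi_jM_{ji}$. Thus $\pi^TM=0$, and $-M$ is self-adjoint and positive semidefinite for the inner product $\langle f,g\rangle=\sum_k\pi_kf_kg_k$. Its kernel consists of the constants, because $G$ is connected. Write $\|\cdot\|_\pi$ for the associated vector and operator norms.

**The generators.** Let $F=M^R-M$, and let $B_{ij}$ be the clipped revealed values. Clipping does not move a value away from $A_{ij}$, so on each edge

$$
|F_{ij}|=|F_{ji}|=\frac{|B_{ij}-A_{ij}|}{(1+A_{ij})(1+B_{ij})}
\le\frac{|\Delta_{ij}|}{2\sqrt{A_{ij}}}\le\frac{\sqrt\rho}{2}\,|\Delta_{ij}| .
$$

The rows of $F$ sum to zero, so $|F_{kk}|\le\sqrt\rho\,\eta/2$. Hence all absolute row and column sums of $F$ are at most $\sqrt\rho\,\eta$.

Now $\|F\|_\pi$ is the spectral norm of the matrix with entries $\sqrt{\pi_k/\pi_l}\,F_{kl}$, and $\pi_k/\pi_l\le\rho$ whenever $F_{kl}\ne0$. The standard inequality $\|X\|_2^2\le\|X\|_1\|X\|_\infty$ for induced norms gives $\|F\|_\pi\le\rho\eta$.

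**The stationary distributions.** Let $f_k=p_k/\pi_k$ and $g=f-\mathbf 1$, so that $\langle g,\mathbf 1\rangle=0$. Stationarity gives $\langle f,M^Rg\rangle=0$ and $\langle\mathbf 1,Mg\rangle=0$. Therefore

$$
\lambda\|g\|_\pi^2\le-\langle g,Mg\rangle=\langle f,Fg\rangle\le\rho\eta\,\|f\|_\pi\|g\|_\pi .
$$

Put $s=\|f\|_\pi^{-2}$. Since $\langle f,\mathbf 1\rangle=1$ and $\|f\|_\pi^2=1+\|g\|_\pi^2$,

$$
\|sf-\mathbf 1\|_\pi^2=1-s=\frac{\|g\|_\pi^2}{\|f\|_\pi^2}\le\Big(\frac{\rho\eta}{\lambda}\Big)^2 .
$$

By Cauchy–Schwarz, $\|sp-\pi\|_1\le\rho\eta/\lambda$. Moreover,

$$
\|p-sp\|_1=|1-s|=\Big|\sum_k(sp_k-\pi_k)\Big|\le\|sp-\pi\|_1 .
$$

Hence $\|p-\pi\|_1\le2\rho\eta/\lambda$.

**The matrices.** Each ratio $\pi_k/\pi_l$ is an entry of $A$, the reciprocal of an entry, or a quotient of two entries. It is therefore at most $\rho^2$. As the $\pi_k$ have average $1/N$, they all lie in $[\rho^{-2}/N,\rho^2/N]$. Thus $d=\hat\pi-\pi$ satisfies $\|d\|_1\le\|p-\pi\|_1$. Finally,

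$$
|\hat A_{ij}-A_{ij}|=\frac{|d_i-A_{ij}d_j|}{\hat\pi_j}\le N\rho^3\big(|d_i|+|d_j|\big).
$$

In the sum over all $i,j$, each $|d_k|$ occurs at most $N-1$ times. The sum is therefore at most $N(N-1)\rho^3\|d\|_1\le2N(N-1)\rho^4\eta/\lambda$. ∎

## D Technical Lemma

**Lemma D.1.** *For $X\in\mathbb R^{m\times n}$, let $K_X=\sum_{i\in I_x,\,j\in I_y}X_{ij}^2\,b_{ij}b_{ij}^T$. Then*

$$
\max_{0\ne H\in\mathcal V}\frac{\|X\circ H\|_F^2}{\|H\|_w^2}=\lambda_{\max}(K_XL_{W^R}^\dagger).
$$

*Proof.* Write $H_{ij}=u_i-u_j$ with $u\perp\mathbf 1$. The quotient is then $u^TK_Xu/u^TL_{W^R}u$. Let $S=(L_{W^R}^\dagger)^{1/2}$. Since $G$ is connected, $S$ annihilates $\mathbf 1$ and is invertible on $\mathbf 1^\perp$. Substituting $u=Sv$ with $v\perp\mathbf 1$ turns the quotient into $v^TSK_XSv/v^Tv$. Its maximum is $\lambda_{\max}(SK_XS)=\lambda_{\max}(K_XS^2)$. ∎

Taking $X=A$ gives the first part of (5). For the second, let $X$ have a $1$ at $(i,j)$ and zeros elsewhere. The right-hand side is then $b_{ij}^TL_{W^R}^\dagger b_{ij}\le r^2$.
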